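\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\VC}{\mathsf{VCdim}}
\newcommand{\eps}{\varepsilon}
\newcommand{\h}{\mathbf{h}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\lms}{\{\!\!\{}
\newcommand{\rms}{\}\!\!\}}

\title{VC dimension of Pfaffian Graph Neural Networks:\\ tight bounds at finite precision and exact bounds at small depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph Neural Networks (GNNs) apply the same parameters to graphs of every size, so it matters how their capacity grows with the number $N$ of nodes. For Pfaffian GNNs with $p$ parameters, $L$ layers and width $d$, D'Inverno, Bianchini and Scarselli bounded the VC dimension by $O(p^2L^2N^2d^2)$. We show that the dependence on $N$ is logarithmic as soon as the labels must survive errors of size $\eps$ in the hidden features. Weights and attributes remain arbitrary real numbers. For the sigmoid, the hyperbolic tangent and the arctangent, the bound is $O(pL\log(Nd\log(4L/\eps)))$. With a matching lower bound, this gives the order $\Theta(p\min\{\log(1/\eps),L\log N\})$ over a wide range of parameters. For the ordinary VC dimension, with no condition on errors, we reduce $N^2$ to the optimal $\log N$ for one--layer arctangent GNNs, and to $N\log N$ for two--layer sigmoid GNNs on unattributed graphs. For the ordinary VC dimension at arbitrary depth we prove the lower bound $\Omega(pL\log N)$, but we do not improve the quadratic upper bound.
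\end{abstract}

\section{Introduction}

The Vapnik--Chervonenkis (VC) dimension determines how many examples a family of classifiers needs in order to generalize under every data distribution. For networks with smooth activations, the standard estimate is that of Karpinski and Macintyre \cite{KM}. It rests on Khovanskii's theory of Pfaffian functions \cite{Kh} and is quadratic in both the number of parameters and the number of computation units.

A message passing GNN has a copy of each unit at every node. Accordingly, the main theorem of D'Inverno, Bianchini and Scarselli \cite[Theorem 1]{DBS} gives, for fixed Pfaffian formats,
\begin{equation}\label{eq:old}
\VC(\mathsf{GNN})=O(p^2L^2N^2d^2).
\end{equation}
With piecewise polynomial activations, the dependence on $N$ is only logarithmic \cite{Mo}. The paper \cite{DBS} suggests that the gap is due to the available tools, and it leaves lower bounds open.

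This work locates the gap by keeping track of the precision that shattering requires. We write $\VC_{\eps,R}$ for the largest number of graphs that can be shattered when each hidden feature may be altered by $\eps$ and must stay in $[-R,R]$. The ordinary VC dimension is recovered as $\eps\to0$ and $R\to\infty$. Put $B=\log(4LR/\eps)$, which is essentially the number of digits kept in each feature. The contributions are the following.
\begin{itemize}
\item For all the Pfaffian GNNs of \cite{DBS}, with fixed formats, $\VC_{\eps,R}=O(p^2+p(B+\log(Nd)))$. Thus the factor $L^2N^2d^2$ disappears from the quadratic term.
\item For the standard message passing model and the usual smooth activations, $\VC_{\eps,R}=O(pL\log(NdB))$. This is logarithmic in $N$ when polynomially many digits are kept, and still linear in $N$ with $2^N$ digits.
\item We prove a matching lower bound for sigmoidal activations. In particular, the ordinary VC dimension is $\Omega(pL\log N)$.
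\item We improve \eqref{eq:old} with no condition on precision for several shallow architectures. We also bound the ordinary VC dimension of sigmoid GNNs linearly in the number of Weisfeiler--Lehman colors that enter the last layer, counted over the whole domain.
\end{itemize}
These results fall short of an improvement of \eqref{eq:old} for the ordinary VC dimension at every depth. They do show that, in the standard model, a shattered set of size comparable to \eqref{eq:old} would need $2^{\Omega(N^2)}$ digits in its hidden features.

Section \ref{sec:rel} reviews earlier work and Section \ref{sec:not} fixes the notation. The results are stated in Section \ref{sec:main}, and Section \ref{sec:disc} discusses what remains open.

\section{Related Work}\label{sec:rel}

\paragraph{Generalization bounds for GNNs ---}
A bound quadratic in $N$ was first obtained for the original GNN model in \cite{STH}, and then for message passing GNNs in \cite{DBS}. Morris et al.\ \cite{Mo} treat piecewise polynomial activations, and also weights of bounded bitlength. In the present paper only the hidden features have limited precision. Dani\"els and Geerts \cite{DG} show that the VC dimension can be infinite when the graph size is unbounded. The survey \cite{Va} covers these results, as well as bounds based on the norms of the weights.

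\paragraph{VC dimension ---}
Our proofs use several known techniques: counting layer by layer \cite{BH,BMM}, sign patterns of polynomials \cite{GJ,Wa}, bit extraction \cite{BMM,BHLM}, and the simulation of linear and threshold gates by sigmoids \cite{KS}. The use of exponentials of the weights as new parameters is due to Bartlett and Williamson \cite{BW}. Networks are approximated by rational functions in \cite{Te}, and additive noise is used to control capacity in \cite{PA}. Here noise serves to remove large weights before a rational approximation is made, which gives a doubly logarithmic dependence on $1/\eps$. Transformers exhibit a similar gap, between nearly tight logarithmic bounds for hard attention \cite{YSL} and polynomial bounds for softmax attention \cite{Do}.

\paragraph{Pfaffian functions ---}
The square in \eqref{eq:old} comes from the factor $2^{\ell(\ell-1)/2}$ in Khovanskii's bound for a chain of length $\ell$ \cite{Kh,GV}. The recent refinement in \cite{LN} concerns a different factor. We use Khovanskii's bound unchanged, but apply it only to chains whose length does not depend on $N$. Our approximation lemma cuts the line at the zeros of a high derivative, a device familiar from smooth parametrization \cite{BNZ}, and blends the pieces with weights of Shepard's type \cite{Sh}.

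\section{Notation and basic concepts}\label{sec:not}

All logarithms are in base $2$.

\paragraph{Graphs ---}
Graphs are simple and undirected, and have at most $N$ nodes. A node $v$ has a neighborhood $\mathsf{ne}(v)$ and an attribute $\h_v^{(0)}\in\R^q$. In unattributed graphs all nodes carry the same fixed attribute.

\paragraph{The 1--WL test ---}
The color of a node at round $0$ is its attribute. Its color at round $t$ consists of its color at round $t-1$ and the multiset of the colors of its neighbors at round $t-1$.

\paragraph{Pfaffian functions ---}
Analytic functions $f_1,\dots,f_\ell$ on $\R^k$ form a Pfaffian chain of degree $\alpha\ge1$ if every partial derivative of $f_j$ is a polynomial of degree at most $\alpha$ in the variables and $f_1,\dots,f_j$. A polynomial of degree at most $\beta\ge1$ in the variables and the chain is a Pfaffian function of format $(\alpha,\beta,\ell)$.

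We call an activation $\sigma:\R\to\R$ \emph{regular} if it is Pfaffian and Lipschitz, and there is $\kappa>0$ such that, near each of $+\infty$ and $-\infty$, either $\sigma(x)=\text{const}+O(|x|^{-\kappa})$ or $|\sigma(x)|\ge|x|^\kappa$. A regular activation is \emph{sigmoidal} if it has distinct finite limits at $\pm\infty$. The functions $\mathsf{logsig}$, $\mathsf{tanh}$, $\mathsf{atan}$ and $\mathsf{erf}$ are sigmoidal. Softplus, SiLU and GELU are regular.

\paragraph{Graph Neural Networks (GNNs) ---}
For $t=1,\dots,L$, the general model computes hidden features in $\R^d$ by
\begin{equation}\label{eq:gen}
\h_v^{(t)}=\mathsf{COMBINE}^{(t)}\big(\h_v^{(t-1)},\mathsf{AGGREGATE}^{(t)}(\lms\h_u^{(t-1)}\mid u\in\mathsf{ne}(v)\rms)\big).
\end{equation}
Its output is $o=\mathsf{READOUT}(\lms\h_v^{(L)}\rms)$, and the label is $1$ if $o>0$ and $0$ otherwise. Layer $t$ has parameters $\theta_t\in\R^{p_t}$, the readout has parameters $\theta_{L+1}\in\R^{p_{L+1}}$, and $p=\sum_tp_t$.

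We say that the GNN has \emph{format} $(\alpha,\beta,\ell)$ if, for all fixed values of the incoming features, each coordinate of \eqref{eq:gen} is a Pfaffian function of $\theta_t$ with this format, and likewise for the readout. The GNNs of \cite[Theorem 1]{DBS} have this property with $\ell=\max\{\ell_{\mathsf{comb}}+\ell_{\mathsf{agg}},\ell_{\mathsf{read}}\}$, and with $\alpha,\beta$ depending only on the formats of the three maps.

The \emph{standard model}, treated in \cite[Theorem 3]{DBS}, is
\begin{equation}\label{eq:std}
\h_v^{(t)}=\sigma\Big(\mW^{(t)}_{\mathsf{comb}}\h_v^{(t-1)}+\mW^{(t)}_{\mathsf{agg}}\sum_{u\in\mathsf{ne}(v)}\h_u^{(t-1)}+\mathbf b^{(t)}\Big),\qquad
o=\sum_v\mathbf w\h_v^{(L)}+b .
\end{equation}
A final increasing activation is omitted, since it only shifts the threshold. A \emph{unit} is one coordinate of one layer at one node.

\paragraph{VC dimension ---}
A set of graphs is shattered if each of its binary labelings is produced by some $\theta\in\R^p$. The largest size of a shattered set is $\VC(\mathsf{GNN})$.

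Let $0<\eps\le1\le R$. An \emph{$\eps$--run} of $\theta$ on a graph is a computation in which an arbitrary number in $[-\eps,\eps]$ is added to the value of each unit before that value is used. We say that $\theta$ assigns the label $y$ \emph{at precision $(\eps,R)$} if every $\eps$--run keeps all hidden features in $[-R,R]$ and ends with the label $y$. The largest size of a set on which every labeling is assigned in this way is $\VC_{\eps,R}(\mathsf{GNN})$. This is the VC dimension of a partial concept class, so it governs learnability in the sense of \cite{AHHM}. For sigmoidal $\sigma$ we take $R=1+\sup|\sigma|$, which imposes no restriction, and write $\VC_\eps$.

Clearly $\VC_{\eps,R}\le\VC$. If the layers and the readout are continuous in the features and the readout has a free bias, then
\[
\VC(\mathsf{GNN})=\sup_{\eps,R}\VC_{\eps,R}(\mathsf{GNN}).
\]
Indeed, on a finite set of graphs, a small decrease of the bias makes every output nonzero without changing any label.

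\section{Theoretical results}\label{sec:main}

The proofs are collected in Appendix \ref{app}. The letters $c,C$ denote positive constants that depend only on $\sigma$.

\subsection{Bounds based on the network hyperparameters}

We begin with the general model.

\begin{theorem}\label{th:gen}
A GNN of the form \eqref{eq:gen} with format $(\alpha,\beta,\ell)$ satisfies
\[
\VC_{\eps,R}(\mathsf{GNN})\le\ell^2\sum_{t=1}^{L+1}p_t^2+2p(\ell+1)\log\big(4p(\alpha+\beta)\big)+2p\log\frac{8pNdR}{\eps}.
\]
\end{theorem}

The first term replaces the term of order $p^2(LNd\,\ell)^2$ in \cite{DBS}. The last term is linear in the number of digits. For the standard model, this dependence can be made logarithmic.

\begin{theorem}\label{th:std}
Consider the model \eqref{eq:std} with a regular activation, and let $B=\log(4LR/\eps)$. Then
\[
\VC_{\eps,R}(\mathsf{GNN})\le C\,p\,\min\big\{B+\log(Nd),\ L\log(NdB)\big\}.
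\]
\end{theorem}

Hence shattering $m$ graphs requires $B\ge2^{m/(CpL)}/(Nd)$ digits, whatever the weights and the attributes.

The idea behind the second bound is to replace $\sigma$ by a rational function of polylogarithmic degree. This cannot be done on the whole line, since a bounded rational function has equal limits at $\pm\infty$. We therefore first choose the errors of the run at random. Units with very large weights then saturate on most graphs, and their weights can be scaled down.

If the weights are bounded, a margin at the output is enough, and it may be extremely small.

\begin{corollary}\label{cor:margin}
Consider the model \eqref{eq:std} with a regular activation. Suppose that $m$ graphs are shattered with all parameters and attributes in $[-W,W]$ and with $|o|\ge\gamma$, where $W\ge2$ and $0<\gamma\le1$. Then
\[
m\le C\,pL\log\big(NdL\log(2qW/\gamma)\big).
\]
\end{corollary}

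The next result shows that both terms of Theorem \ref{th:std} are needed.

\begin{theorem}\label{th:low}
Consider the model \eqref{eq:std} with a sigmoidal activation, $L\ge4$, $d\ge8$, $3\le q\le d$ and $N\ge2$. Then
\[
\VC(\mathsf{GNN})\ge\Big\lfloor\frac{L-1}{3}\Big\rfloor^2\Big(\Big\lfloor\frac d4\Big\rfloor-1\Big)^2\lfloor\log N\rfloor=\Omega(pL\log N).
\]
Moreover, if $\eps\le c(Ld)^{-12}$, then $\VC_\eps(\mathsf{GNN})\ge c\,p\min\{\log(1/\eps),L\log N\}$.
\end{theorem}

Theorems \ref{th:std} and \ref{th:low} together give the exact order.

\begin{corollary}
In the setting of Theorem \ref{th:low}, let $N\ge\max\{C,Ld\}$ and $2^{-N}\le\eps\le N^{-13}$. Then
\[
\VC_\eps(\mathsf{GNN})=\Theta\big(p\min\{\log(1/\eps),\ L\log N\}\big).
\]
\end{corollary}

For one message passing layer, the condition on precision can be dropped in the following cases.

\begin{theorem}\label{th:one}
Consider the model \eqref{eq:std} with $L=1$.
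\begin{enumerate}
\item If $\sigma=\mathsf{atan}$, then $\VC(\mathsf{GNN})\le p^2(d+1)^2+Cpd\log(pN)$ for arbitrary real attributes.
\item If $\sigma\in\{\mathsf{logsig},\mathsf{tanh}\}$ and the attributes have integer entries in $[-Q,Q]$, $Q\ge1$, then $\VC(\mathsf{GNN})\le Cp\log(2NdqQ)$.
\end{enumerate}
If $d\ge2$, and $Q\ge2N$ in the second case, then $\VC(\mathsf{GNN})>\log N$.
\end{theorem}

\subsection{Bounds based on the number of the 1--WL colors}

Nodes of the same color have the same features, so colors can take the place of nodes.

\begin{theorem}\label{th:col}
\begin{enumerate}
\item Suppose that each graph of the domain has at most $\mathcal C$ colors at each round $t\le L$. Then $N$ can be replaced by $\mathcal C$ in Theorem \ref{th:gen} and in the first bound of Theorem \ref{th:std}.
\item Consider the model \eqref{eq:std} with $\sigma\in\{\mathsf{logsig},\mathsf{tanh}\}$. If at most $T$ colors occur at round $L-1$ in the whole domain, then
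\[
\VC(\mathsf{GNN})\le2(2Td+d+1)\log\big(8e(N^2d+1)\big).
\]
In particular, $\VC(\mathsf{GNN})=O(Nd\log(2Nd))$ for $L=2$ on unattributed graphs.
\end{enumerate}
\end{theorem}

In the last case, \eqref{eq:old} gives $O(N^2d^6)$. Table \ref{tab} compares the bounds.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|}\hline
\textbf{Setting} & \textbf{From \cite{DBS}} & \textbf{This work}\\\hline\hline
\multicolumn{3}{|c|}{Finite precision}\\\hline
General Pfaffian GNN, $R/\eps\le N^{O(1)}$ & $O(N^2)$ & $O(\log N)$\\
Sigmoidal $\sigma$, $2^{-N}\le\eps\le N^{-13}$ & $O(N^2)$ & $\Theta(\log N)$\\
Sigmoidal $\sigma$, $\eps\ge2^{-2^N}$ & $O(N^2)$ & $O(N)$\\\hline\hline
\multicolumn{3}{|c|}{Ordinary VC dimension}\\\hline
$\mathsf{atan}$, $L=1$ & $O(N^2)$ & $\Theta(\log N)$\\
$\mathsf{logsig}$ or $\mathsf{tanh}$, $L=2$, unattributed graphs & $O(N^2)$ & $O(N\log N)$\\
Sigmoidal $\sigma$, $L\ge4$ & $O(N^2)$ & $\Omega(\log N)$\\\hline
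\end{tabular}
\caption{Dependence on $N$ for a fixed architecture. Lower bounds assume the minimal sizes stated in the theorems.}\label{tab}
\end{table}

\section{Discussion}\label{sec:disc}

When the number of digits lies between $L\log N$ and a polynomial in $N$, GNNs with sigmoidal Pfaffian activations have capacity of order $pL\log N$ on large graphs. This agrees with the upper bound known for piecewise linear activations \cite{Mo}. Any polynomial dependence on $N$ in the ordinary VC dimension must come from computations that are sensitive to $2^{N^{\Omega(1)}}$ digits.

The main open problem is whether such computations exist. For the ordinary VC dimension of deep networks, our results leave the gap between $pL\log N$ and \eqref{eq:old}. A logarithmic answer should not be taken for granted: the real $\tau$--conjecture, which predicted polynomially many real zeros for related circuits of constant depth, has recently been reported false \cite{Tau}. It would also be useful to extend the logarithmic dependence on $B$ to the general model \eqref{eq:gen}.

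\appendix
\section{Proof of the main results}\label{app}

\subsection{Notation and results from the literature}

We write $[P]$ for the indicator of a statement $P$. Three known results are needed.

\begin{theorem}[\cite{Wa,GJ}]\label{th:warren}
If $s\ge k$, then $s$ polynomials of degree at most $\Delta\ge1$ on $\R^k$ take at most $(8e\Delta s/k)^k$ sign vectors in $\{-,0,+\}^s$. If the label of each input is determined by the sign of one such polynomial in the parameters, the VC dimension is at most $2k\log(8e\Delta)$.
\end{theorem}

\begin{theorem}[{\cite{KM}; \cite[Theorem 7.6]{AB}}]\label{th:km}
Let $f_1,\dots,f_s$ be smooth on $\R^k$. Suppose that every common level set of at most $k$ of them has at most $K$ connected components. Then $([f_1\ge0],\dots,[f_s\ge0])$ takes at most $K\sum_{j\le k}\binom sj$ values.
\end{theorem}

\begin{theorem}[\cite{Kh,GV}]\label{th:kh}
The common zero set of Pfaffian functions on $\R^k$ with a common chain and format $(\alpha,\beta,r)$ has at most
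\[
2^{r(r-1)/2+1}\beta(\alpha+2\beta-1)^{k-1}\big((2k-1)(\alpha+\beta)-2k+2\big)^r
\]
connected components.
\end{theorem}

Concatenating at most $k$ chains and combining the last two theorems gives the following.

\begin{lemma}\label{lem:count}
Let $f_1,\dots,f_s$ be Pfaffian on $\R^k$ with format $(\alpha,\beta,\ell)$, each with its own chain. Then $([f_1\ge0],\dots,[f_s\ge0])$ takes at most $2^{k^2\ell^2/2}(4k(\alpha+\beta))^{k(\ell+1)}(s+1)^k$ values.
\end{lemma}

Strict inequalities are covered by changing the sign of $f_i$. Since $\log(m/2p)\le m/2p$, we also have
\begin{equation}\label{eq:solve}
m\le a+p\log m\quad\Longrightarrow\quad m\le2a+2p\log(2p).
\end{equation}

Finally, we use the following observation twice.
\begin{quote}
$(*)$ Suppose that $\theta$ labels a graph at precision $(\eps,R)$, and that the layers below $t$ have been computed as in an $\eps$--run. Then their hidden features lie in $[-R,R]$, and so do the unperturbed values of layer $t$.
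\end{quote}
To see this, complete the run with zero errors.

\subsection{Proof of Theorem \ref{th:gen}}\label{app:gen}

Let $\Gamma=\eps\mathbb Z\cap[-R,R]$, so that $|\Gamma|\le3R/\eps$. Let $\rho(x)$ be the largest element of $\Gamma$ not exceeding $x$, or the least element of $\Gamma$ if there is none. The \emph{rounded network} applies $\rho$ after every unit. We have $|\rho(x)-x|\le\eps$ on $[-R,R]$. By $(*)$ and induction on the layers, the rounded computation is an $\eps$--run whenever $\theta$ labels the graph at precision $(\eps,R)$. So it suffices to bound the VC dimension of the rounded network.

Fix $m$ graphs, and fix their rounded features in the layers below $t$. The rounded features of layer $t$ are then determined by at most $3mNdR/\eps$ tests $f(\theta_t)\ge0$, where $f$ has format $(\alpha,\beta,\ell)$. The readout needs $m$ tests. We apply Lemma \ref{lem:count} to each layer with $p_t\ge1$ and multiply. If the graphs are shattered, this gives
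\[
m\le\frac{\ell^2}2\sum_tp_t^2+p(\ell+1)\log\big(4p(\alpha+\beta)\big)+p\log\frac{4mNdR}\eps .
\]
The theorem follows from \eqref{eq:solve}. \qed

\subsection{Proof of Theorem \ref{th:std} and Corollary \ref{cor:margin}}\label{app:std}

\subsubsection*{The first bound}

By Theorem \ref{th:kh} applied to $\sigma'$, the activation is monotone on each of finitely many intervals that cover $\R$. Hence $\rho(\sigma(z))$ is determined by the position of $z$ relative to at most $CR/\eps$ points. In the argument above, the tests of layer $t$ can therefore be replaced by the signs of $s=\lceil CmNdR/\eps\rceil$ affine functions of $\theta_t$. For $m\ge p$, Theorem \ref{th:warren} and the concavity of the logarithm give
\[
2^m\le\prod_{t=1}^{L+1}\Big(\frac{8es}{p_t}\Big)^{p_t}\le\Big(\frac{8es(L+1)}p\Big)^p .
\]
So $u=m/p$ satisfies $u\le\log u+O(B+\log(Nd))$, which is the first bound.

\subsubsection*{Rational approximation}

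\begin{lemma}\label{lem:rat}
Let $\sigma$ be Pfaffian and Lipschitz on $\R$, let $Z\ge2$ and let $0<\delta\le1/2$. There is a rational function $\varphi$ with $|\varphi-\sigma|\le\delta$ on $[-Z,Z]$, whose numerator and denominator have degree at most $C\log^C(Z/\delta)$, and whose denominator is positive on $\R$.
\end{lemma}

\begin{proof}
Put $r=\lceil C_0\log(Z/\delta)\rceil$, with $C_0$ large in terms of $\sigma$, and $S=\sup_{[-2Z,2Z]}|\sigma|\le CZ$. If $\sigma^{(r+1)}\equiv0$, take $\varphi=\sigma$. Otherwise let $E$ consist of $\pm2Z$ and the zeros of $\sigma^{(r+1)}$ between these points. Each differentiation keeps the chain and raises $\beta$ by at most $\alpha-1$. So $|E|\le Cr^C$ by Theorem \ref{th:kh}.

We first approximate locally. Let $a\in[-Z,Z]$ be at distance $\eta>0$ from $E$. On each of $[a-\eta,a-\eta/2]$ and $[a+\eta/2,a+\eta]$, the $r$--th finite difference of $\sigma$ with step $\eta/(2r)$ is at most $2^rS$ in absolute value. Each interval therefore contains a point where $|\sigma^{(r)}|\le S(4r/\eta)^r$. Since $\sigma^{(r)}$ is monotone on $[a-\eta,a+\eta]$, this bound holds on $[a-\eta/2,a+\eta/2]$. Put $w_a=\eta/44$, and let $P_a$ be the Taylor polynomial of degree $r-1$ at $a$. Using $r^r\le e^rr!$, we obtain
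\[
|P_a(x)-\sigma(x)|\le S(8e/44)^r\le\delta/2\qquad\text{for }|x-a|\le2w_a .
\]
For $a\in E$, take the constant $P_a=\sigma(a)$ and $w_a=\tau=c\delta$. The error on $|x-a|\le2w_a$ is again at most $\delta/2$, by the Lipschitz condition.

For each $j\ge0$, the points of $[-Z,Z]$ whose distance from $E$ lies in $[2^j\tau,2^{j+1}\tau]$ are covered by $O(|E|)$ intervals $[a-w_a,a+w_a]$ centered at such points. Hence there is a set $A$ of $O(|E|\log(Z/\tau))\le Cr^C$ centers whose intervals cover $[-Z,Z]$. Define
\[
u_a=\frac{x-a}{w_a},\qquad\omega_a=(1+u_a^2)^{-3r},\qquad
\varphi=\frac{\sum_{a\in A}\omega_aP_a}{\sum_{a\in A}\omega_a}.
\]
Let $x\in[-Z,Z]$. Some $a$ has $|u_a|\le1$, so $\sum_a\omega_a\ge8^{-r}$. The centers with $|u_a|\le2$ contribute at most $\delta/2$ to $|\varphi(x)-\sigma(x)|$. For any other center, $|P_a|\le S+1$ on $[a-2w_a,a+2w_a]$, and Chebyshev's growth inequality gives $|P_a(x)|\le(S+1)|u_a|^r$. Its contribution is at most
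\[
8^r(2S+1)(1+u_a^2)^{-2r}\le(2S+1)(8/25)^r .
\]
For large $C_0$ these contributions sum to at most $\delta/2$. Multiplying the numerator and the denominator by $\prod_a(1+u_a^2)^{3r}$ gives polynomials of degree at most $7r|A|$, the second of which is positive.
\end{proof}

\subsubsection*{The second bound}

Let $m\ge2p$ graphs be shattered at precision $(\eps,R)$, and fix a parameter vector for each labeling. Since $\sigma$ is regular, there is $X$ with $1\le X\le(2R/\eps)^C$ such that, on each of $(-\infty,-X]$ and $[X,\infty)$, either $|\sigma|>R$ throughout or $\sigma$ varies by at most $\eps/4$. Put
\[
U=NdR,\qquad\Lambda=40XNdL/\eps,\qquad Z=2\Lambda U+X .
\]
Let $\varphi$ be given by Lemma \ref{lem:rat} with $\delta=\eps/4$, and let $D\ge1$ bound its degree. As $\log(Z/\eps)=O(B+\log(Nd))$, we may assume that $\log(2NdD)=O(\log(NdB))$.

\paragraph{Step 1: reducing the weights.}
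For $t\ge2$, a \emph{row} consists of the entries of $\mW^{(t)}_{\mathsf{comb}}$, $\mW^{(t)}_{\mathsf{agg}}$ and $\mathbf b^{(t)}$ that feed one coordinate. Make two copies of each row. One is used at nodes that have a neighbor. The other is used at isolated nodes, and its aggregation weights are set to zero. Modify each copy as follows.
\begin{enumerate}
\item If the largest absolute value $\lambda$ of its entries other than the bias exceeds $\Lambda$, multiply the whole row by $\Lambda/\lambda$. We then call the row \emph{scaled}.
\item Clip the resulting bias to $[-\Lambda U-X,\Lambda U+X]$.
\end{enumerate}
The first layer and the readout are unchanged. There are at most $2p$ modified parameters.

\paragraph{Step 2: a random surrogate.}
For each unit of each graph, draw an independent $\xi$, uniform on $[-\eps/2,\eps/2]$. The same draws are used for all labelings. A unit of the first layer with pre--activation $z$ receives the value $\varphi(z)+\xi$ if $|z|\le Z$, and $\sigma(\pm Z)+\xi$ if $\pm z>Z$. For a later unit, let $z$, $z'$, $z''$ be its pre--activations computed from the surrogate features with the original row, after the first modification, and after both modifications. This unit receives the value $\varphi(z'')+\xi$. We call it \emph{bad} if its row is scaled and $|z'|<X$.

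A scaled row has a weight $\pm\Lambda$ on a feature of the previous layer, either at the node itself or at an existing neighbor. There are no loops, so $z'$ is an affine function, with slope $\pm\Lambda$, of the noise in that feature. Conditioning on all other draws shows that the unit is bad with probability at most $2X/(\Lambda\eps)$. Thus a given graph has a bad unit with probability at most $1/20$.

\paragraph{Step 3: without bad units, the surrogate is an $\eps$--run.}
We argue by induction on $t$. By $(*)$, each unit of layer $t$ has $|\sigma(z)|\le R$. So if $|z|\ge X$, then $\sigma$ varies by at most $\eps/4$ on the half--line containing $z$. This settles $t=1$.

Let $t\ge2$. By $(*)$, the absolute values of the incoming features sum to at most $U$, so $|z''|\le Z$. Suppose that $z''\ne z$. If the row was scaled, then $z$ and $z'$ have the same sign and $|z|\ge|z'|\ge X$. If the bias was clipped, then $z'$ and $z''$ both have the sign of the bias and absolute value at least $X$. Hence $z$ and $z''$ lie on the same half--line. In every case $|\sigma(z'')-\sigma(z)|\le\eps/4$, and
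\[
|\varphi(z'')+\xi-\sigma(z)|\le\eps/4+\eps/4+\eps/2=\eps .
\]
The surrogate therefore gives the prescribed label to every graph without bad units.

By Markov's inequality, for each labeling the surrogate errs on more than $m/10$ graphs with probability at most $1/2$. Fix the draws so that it errs on at most $m/10$ graphs for at least half of the labelings. A Hamming ball of radius $m/10$ has at most $2^{m/2}$ elements, because the binary entropy of $1/10$ is less than $1/2$. So the surrogate produces at least $2^{m/2-1}$ distinct labelings.

\paragraph{Step 4: counting.}
Regard the modified parameters as a free vector in $\R^{2p}$. The case that applies to each unit of the first layer is determined by the signs of at most $2mNd$ affine functions. Fix these cases. The features of layer $t$ on one graph are then rational functions with a common positive denominator. If $\Delta_t$ bounds the degrees of the numerators and of this denominator, we can take $\Delta_0=0$ and $\Delta_t=NdD(\Delta_{t-1}+1)$. Each label is thus determined by the sign of a polynomial of degree at most $\Delta_L+1\le(2NdD)^L$. With $u=m/(2p)$, Theorem \ref{th:warren} gives
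\[
2^{m/2-1}\le(16eNd\,u)^{2p}\big(8e(2NdD)^Lu\big)^{2p}.
\]
Hence $u\le4\log u+O(L\log(2NdD))$, and $m=O(pL\log(NdB))$. \qed

\subsubsection*{Proof of Corollary \ref{cor:margin}}

Put $M=CN(d+q)W$. Since $\sigma$ is Lipschitz, induction on $t$ shows that the features of layer $t$ in any $\eps$--run are at most $M^{t+1}$ in absolute value. Their largest deviation $e_t$ from the exact features satisfies $e_0=0$ and $e_t\le Me_{t-1}+\eps$. So the output changes by at most $Me_L\le M^{L+1}\eps$. The graphs are therefore shattered at precision $(\eps,R)$ with $R=M^{L+1}$ and $\eps=\gamma/(2R)$. Then $B=O(L\log M+\log(1/\gamma))$, and Theorem \ref{th:std} applies. \qed

\subsection{Proof of Theorem \ref{th:low}}

Put $L_0=\lfloor(L-1)/3\rfloor$ and $d_0=\lfloor d/4\rfloor-1$. Choose integers $1\le J\le L_0$ and $1\le\nu\le\log N$, and let $n=2^\nu$. We show that $L_0d_0^2J\nu$ graphs are shattered at precision $\eps$ whenever
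\begin{equation}\label{eq:eps}
\eps\le c_0\,n^{-18J}(Ld)^{-6},
\end{equation}
where $c_0\le1$ depends only on $\sigma$.

\paragraph{The graphs.}
For positive integers $I\le L_0d_0$, $i\le d_0$, $r\le J$ and $k\le\nu$, let $G_{I,i,r,k}$ be the complete graph on $\{0,\dots,n-1\}$. Node $v$ has attribute $(I,v,a_v)$, padded with zeros. Here $a_v=(r-1)d_0+i$ if the $k$--th bit of $v$ is $1$, and $a_v=0$ otherwise.

Given a labeling, let $g_{I,i,r}\in\{0,\dots,n-1\}$ be the integer whose $k$--th bit is the label of $G_{I,i,r,k}$. Define
\[
x^{I,i}=\sum_{r=1}^Jg_{I,i,r}\,n^{-r}+\tfrac12n^{-J},\qquad x^{0,i}=0 .
\]

\paragraph{An ideal network.}
We first use linear units $z\mapsto z$ and threshold units $z\mapsto[z>0]$. Each node keeps its three attributes, registers $x_1,\dots,x_{d_0}$ and a register $y$ in linear units. The registers start at $0$. Each layer has at most $3d_0$ threshold units, so the width is at most $4d_0+4\le d$.

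For $t\le L_0$, layer $t$ computes $[I-j+\frac12>0]$ for $(t-1)d_0<j\le td_0$. Layer $t+1$ adds these values to each register $x_{i'}$, with weights $x^{j,i'}-x^{j-1,i'}$. The sum telescopes, so $x_{i'}=x^{I,i'}$ at every node after layer $L_0+1$.

There follow $J$ rounds of two layers each. In round $r'$, for each $i'\le d_0$, the first layer computes at node $v$ the values
\[
[nx_{i'}-v-1>0],\quad[s>0],\quad[s-1>0],\qquad s=nx_{i'}-v+2n\big(a_v-(r'-1)d_0-i'\big).
\]
The second layer replaces $x_{i'}$ by $nx_{i'}-\sum_u[nx_{i'}-u-1>0]$. The sum runs over all nodes, and it is available because the graph is complete. This layer also adds $[s>0]-[s-1>0]$ to $y$, for each $i'$. The remaining layers copy $y$, and the output is $\sum_vy_v-\frac12$. The construction fits, since $L_0+1+2J\le L$.

By induction, at the start of round $r'$ the number $nx_{i'}$ has integer part $g_{I,i',r'}$ and lies at distance at least $n^{-J}/2$ from the integers. Indeed, the sum over $u$ equals this integer part, so each round removes one digit. As $|nx_{i'}-v|<n$, we have $0<s<1$ exactly when $a_v=(r'-1)d_0+i'$ and $v=g_{I,i',r'}$. On $G_{I,i,r,k}$, it follows that $\sum_vy_v$ is the $k$--th bit of $g_{I,i,r}$, which is the prescribed label. The output and all threshold pre--activations have absolute value at least $n^{-J}/2$.

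\paragraph{Simulation with $\sigma$.}
Choose $z_0$ with $\sigma'(z_0)\ne0$. A linear unit is realized as $h=\sigma(z_0+\sqrt\eps z)$ and is read as $(h-\sigma(z_0))/(\sqrt\eps\,\sigma'(z_0))$. A threshold unit is realized as $h=\sigma(\lambda z)$, with $\lambda$ large, and is read as $(h-\sigma(-\infty))/(\sigma(\infty)-\sigma(-\infty))$. These readings are affine and every node has $n-1$ neighbors, so they can be absorbed into the next layer or the readout.

In any $\eps$--run, each unit then introduces an error of at most $\delta=C\sqrt\eps\,(nLd)^2$ in its reading. This holds provided that $|z|\le nLd$ at linear units and $|z|\ge n^{-J}/4$ at threshold units. As long as these conditions are met, the errors accumulate as follows.
\begin{itemize}
\item A threshold value has error at most $\delta$, and a copied attribute has error at most $L\delta$.
\item The register $y$ has error at most $Ld\delta$ throughout, as does each $x_{i'}$ up to layer $L_0+1$.
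\item A round turns an error bound $\eta\ge\delta$ for $x_{i'}$ into $n(\eta+\delta)+n\delta+\delta\le4n\eta$.
\end{itemize}
So every pre--activation, and the output, has error at most $(4n)^{J+1}Ld\delta$. Since $n^J(4n)^{J+1}n^2\le n^{9J}$, condition \eqref{eq:eps} with $c_0$ small makes this at most $n^{-J}/4$. The ideal values of the linear units lie in $[0,\max\{n,Ld\}]$. Both conditions therefore persist from layer to layer, and the output has the correct sign.

\paragraph{Choice of $J$ and $\nu$.}
Taking $J=L_0$, $\nu=\lfloor\log N\rfloor$ and $\eps$ small proves the first assertion, because $p=O(L_0d_0^2)$. For the second, let $\eps\le c_0^2(Ld)^{-12}$ and put $B_0=\lfloor\log(1/\eps)/36\rfloor\ge1$. Then \eqref{eq:eps} holds whenever $J\nu\le B_0$. The choice $\nu=\min\{\lfloor\log N\rfloor,B_0\}$ and $J=\min\{L_0,\lfloor B_0/\nu\rfloor\}$ gives $J\nu\ge\min\{B_0/2,L_0\lfloor\log N\rfloor\}$. \qed

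\subsection{Proof of Theorem \ref{th:one}}

For a fixed graph, the pre--activations $z_{v,i}$ are affine functions of the parameters.

Let $\sigma=\mathsf{atan}$, and put
\[
F=\prod_{v,i}(1+z_{v,i}^2),\qquad g=1/F,\qquad S_i=\sum_v\mathsf{atan}(z_{v,i}).
\]
For each partial derivative $\partial$ we have
\[
\partial g=-g^2\,\partial F,\qquad\partial S_i=g\sum_v\frac{F}{1+z_{v,i}^2}\,\partial z_{v,i}.
\]
Thus $g,S_1,\dots,S_d$ is a Pfaffian chain whose length does not depend on $N$, and $o=\sum_iw_iS_i+b$ has format $(2Nd+1,2,d+1)$. Lemma \ref{lem:count} and \eqref{eq:solve} give
\[
\VC(\mathsf{GNN})\le p^2(d+1)^2+2p(d+2)\log\big(4p(2Nd+3)\big)+2p\log(4p).
\]
This proves the first point, since $d\le p$.

For the second point we follow \cite{BW}. Replace each parameter $\vartheta$ of the hidden layer by the variable $e^{-\vartheta}$. Then $\mathsf{logsig}(z_{v,i})=M/(M+M')$ for positive monomials $M,M'$ of degree at most $NqQ+1$. After clearing denominators, $o$ has the sign of a polynomial of degree at most $Nd(NqQ+1)+1$ in $p$ variables, and Theorem \ref{th:warren} applies. The same argument works for $\mathsf{tanh}(z)=2\,\mathsf{logsig}(2z)-1$.

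For the lower bound, let $m=\lfloor\log N\rfloor+1$. For $k\le m$, let $G_k$ have no edges and one node for each integer $x\in[0,2^m)$ whose $k$--th bit is $1$, with $x$ as its first attribute. For an integer $y\in[0,2^m)$, two hidden coordinates compute
\[
\sum_{x\in G_k}\frac{\sigma(\lambda(y+\frac12-x))-\sigma(\lambda(y-\frac12-x))}{\sigma(\infty)-\sigma(-\infty)}-\frac12 .
\]
As $\lambda\to\infty$, this tends to the $k$--th bit of $y$ minus $\frac12$. Hence $G_1,\dots,G_m$ are shattered. \qed

\subsection{Proof of Theorem \ref{th:col}}

In the rounded network, nodes with the same color at round $t$ receive the same inputs at layer $t$. So only $\mathcal Cd$ units per graph and layer need to be tested in Appendix \ref{app:gen} and in the first part of Appendix \ref{app:std}. This proves the first point.

For the second point, let $\sigma=\mathsf{logsig}$. The feature $\h_v^{(L-1)}$ depends only on the parameters and on the color $\chi(v)$ at round $L-1$. Call it $\h_{\chi(v)}$. For each color $\chi$ and each $i\le d$, introduce the positive variables
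\[
x_{\chi,i}=\exp\big(-(\mW^{(L)}_{\mathsf{comb}}\h_\chi+\mathbf b^{(L)})_i\big),\qquad
y_{\chi,i}=\exp\big(-(\mW^{(L)}_{\mathsf{agg}}\h_\chi)_i\big).
\]
They do not depend on the input graph, and
\[
o=b+\sum_v\sum_{i=1}^d\frac{w_i}{1+x_{\chi(v),i}\prod_{u\in\mathsf{ne}(v)}y_{\chi(u),i}} .
\]
There are at most $Nd$ denominators, each positive and of degree at most $N$. So $o$ has the sign of a polynomial of degree at most $N^2d+1$ in $2Td+d+1$ variables. Letting these variables range freely can only enlarge the class of classifiers, and Theorem \ref{th:warren} gives the bound. The case of $\mathsf{tanh}$ follows as before. On unattributed graphs the color at round $1$ is determined by the degree, so $T\le N$ when $L=2$. \qed

\end{document}
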